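\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\DRFOS}{\texttt{DR-FoS}}

\title{A Short Proof of a Corrected Gaussian Limit for the\\
Doubly-Robust Functional Average Treatment Effect Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
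\maketitle

\begin{abstract}
Simultaneous inference on a treatment effect curve rests on a central limit
theorem in the supremum norm. Testa, Boschi, Chiaromonte, Kennedy and Reimherr
state such a theorem for their cross-fitted doubly robust estimator, \DRFOS{}.
We show that the theorem is false as stated, so that it has no proof at full
strength, and we give a short proof of a corrected version. If their two
expected H\"older conditions hold in mean square, then the Gaussian process
limit holds if and only if their remainder condition holds uniformly over the
domain. Every positive H\"older exponent is allowed, and consistency of the
estimated influence function is needed only pointwise. Tightness follows from
one calculus inequality and a dyadic sum. Three counterexamples show that none
of the three amendments can be omitted.
\end{abstract}

\section{Introduction}

When the outcome of a study is a curve, the average treatment effect is a
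curve too, and one would like a confidence band that covers all of it at once.
\citet{testa} propose the estimator \DRFOS{} for this purpose. Their main
result, Theorem~12, asserts that its centered and scaled version converges to a
Gaussian process in the space of continuous functions. The hypotheses are the
usual conditions for a scalar outcome, imposed at each point of the domain,
together with first-moment bounds on the moduli of continuity of the outcome
and of the fitted regressions.

The difficult part of such a result is tightness. For averages of i.i.d.\
continuous functions, the classical sufficient condition of \citet{jain}
involves a square-integrable Lipschitz constant; see \citet{dette} for
dependent functional data. With estimated nuisance functions, \citet{belloni}
obtain uniform limits from entropy conditions and empirical process
inequalities. \citet{nie}, in a difference-in-differences design, instead work
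in the Hilbert space $H^1$, which requires weakly differentiable curves and
regression estimates that are consistent in Sobolev norm. \citet{kim} adopt a
first-moment condition from \citet{testa} for topological summaries. Both
\citet{kim} and \citet{souto} point out that a functional limit needs a
tightness condition of its own, but we know of no earlier counterexample to
Theorem~12.

In this paper, we show that tightness can fail under the hypotheses of that
theorem. The argument in Appendix~A.3 of \citet{testa} bounds the modulus of
continuity of the estimator $\hat\beta$, whereas the criterion it invokes
concerns $\sqrt n(\hat\beta-\beta)$. Applied to the latter, the same argument
loses a factor $\sqrt n$. We therefore do not prove the original statement: we
refute it, and prove its conclusion under amended hypotheses.

We make three contributions. First, we give an elementary proof of the
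corrected theorem. Its only substantial outside ingredients are the
multivariate central limit theorem and the standard criterion for weak
convergence in $C[0,1]$, both of which the original argument also uses. It
needs no symmetrization, truncation, entropy integral or infinite-dimensional
central limit theorem. Second, we show that the original hypotheses do suffice
when the sup-norms of the curves have bounded moments of some order above two
and the propensity score is estimated at the parametric rate. Third, we show
by example that each amendment is needed even when the other two are made.

Section~\ref{sec:identify} recalls the target. Section~\ref{sec:estimate}
describes the estimator and states the results, Section~\ref{sec:counter} gives
the counterexamples, and Section~\ref{sec:conclude} concludes. The proofs are
in Appendix~\ref{app:proofs}, and Appendix~\ref{app:ipw} treats inverse
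probability weighting.

\subsection{Notation and setup}

Let $\T=[0,1]$, and give $C(\T)$ the norm $\|f\|=\sup_t|f(t)|$. The modulus of
continuity of $f$ is
\[
  w(f;\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|.
\]
The data $\D_i=(A_i,X_i,\Y_i)$, $i=1,\dots,n$, are i.i.d.\ with law $P$. They
consist of a treatment $A_i\in\{0,1\}$, covariates $X_i\in\mathbb R^p$ and an
outcome $\Y_i\in C(\T)$. We write $\D=(A,X,\Y)$ for a further independent
observation. The symbol $Pf$ denotes integration over $\D$ alone, with fitted
quantities held fixed, and $\|f\|_{P,2}=(Pf^2)^{1/2}$. The symbol $\E$ averages
over all sources of randomness, and $\dto$ denotes weak convergence.

\section{Definition and identification}
\label{sec:identify}

Let $\Y^{(0)}$ and $\Y^{(1)}$ be the potential outcomes, integrable at each
$t$. The \emph{functional average treatment effect} is
\[
  \beta=\E\big[\Y^{(1)}-\Y^{(0)}\big],
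\]
which, as in \citet{testa}, is taken to be an element of $C(\T)$.

\begin{assumption}[Identifiability]\label{ass:id}
\leavevmode
\begin{enumerate}[label=\textbf{\alph*.}]
\item $\Y=\Y^{(A)}$.
\item Given $X$, the treatment $A$ is independent of $(\Y^{(0)},\Y^{(1)})$.
\item $\Prob[A=1\mid X]\in(0,1)$ almost surely.
\end{enumerate}
\end{assumption}

\section{Estimation and inference}
\label{sec:estimate}

\subsection{Estimation}

For $a\in\{0,1\}$, put $\pi^{(a)}(X)=\Prob[A=a\mid X]$ and
$\mu^{(a)}(X)=\E[\Y\mid X,A=a]$, and let
\[
  \gamma^{(a)}(\D)=\mu^{(a)}(X)
   +\frac{\one\{A=a\}}{\pi^{(a)}(X)}\big(\Y-\mu^{(a)}(X)\big),\qquad
  g=\gamma^{(1)}-\gamma^{(0)},\qquad \varphi=g-\beta .
\]
Under Assumption~\ref{ass:id}, $\mu^{(a)}(X)=\E[\Y^{(a)}\mid X]$, and the
second term of $\gamma^{(a)}$ has mean zero given $X$. Hence the influence
function $\varphi$ has mean zero at each $t$. Its covariance is
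$\Sigma(s,t)=\E[\varphi(\D;s)\varphi(\D;t)]$.

Partition the indices, independently of the data, into a fixed number $J$ of
folds $I_1,\dots,I_J$ of size $n/J$. We condition on the partition throughout.
Let $\F_j$ be generated by the observations outside $I_j$ and by any
independent randomness used in fitting. From $\F_j$ we obtain estimates
$\hat\mu_j^{(a)}(x)\in C(\T)$ and $\hat\pi_j^{(1)}=1-\hat\pi_j^{(0)}$, by any
measurable method. Substituting them in $g$ gives $\hat g_j$. The \DRFOS{}
estimator is
\[
  \hat\beta=\frac1n\sum_{j=1}^J\sum_{i\in I_j}\hat g_j(\D_i).
\]
Centering each fold at its conditional mean gives the identity
\begin{equation}\label{eq:split}
  \sqrt n(\hat\beta-\beta)=Z_n+\sqrt n\,R_n,
\end{equation}
where
\[
  Z_n=\sum_{j=1}^J Z_{n,j},\qquad
  Z_{n,j}=\frac1{\sqrt n}\sum_{i\in I_j}\big(\hat g_j(\D_i)-P\hat g_j\big),
  \qquad R_n=\frac1J\sum_{j=1}^J(P\hat g_j-\beta).
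\]
The estimated influence function is $\hat\varphi_j=\hat g_j-c_j$, where $c_j$
is an estimate of $\beta$ whose choice plays no role in our proofs. The
remainder $R_2^{[j]}=c_j-\beta+P\hat\varphi_j$ of \citet{testa} equals
$P\hat g_j-\beta$, so $R_n$ is the average of their remainders. We keep their
implicit conventions that $\Sigma(t,t)<\infty$ and that
$\hat\mu_j^{(a)}(X;t)$ is $P$-integrable for each $t$.

\subsection{Inference}

The following is Assumption~6 of \citet{testa} in our notation. Constants
never depend on $n$.

\begin{assumption}[Inference]\label{ass:inf}
There are $\xi,L,\tau>0$ such that, for all $j$, $a$, $t\in\T$ and $\delta>0$:
\begin{enumerate}[label=\textbf{\alph*.}]
\item $\hat\varphi_j(\D;t)\to\varphi(\D;t)$ in $L^2$;
\item $\sqrt n\,R_n(t)=o_\Prob(1)$;
\item $\xi\le\hat\pi_j^{(a)}(X)\le1-\xi$ almost surely;
\item $\E\,w(\Y;\delta)\le L\delta^\tau$;
\item $\E\,w(\hat\mu_j^{(a)}(X);\delta)\le L\delta^\tau$.
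\end{enumerate}
\end{assumption}

From \textbf{a} we use only that
$\|\hat\varphi_j(\cdot\,;t)-\varphi(\cdot\,;t)\|_{P,2}=o_\Prob(1)$. Our
counterexamples satisfy it in the stronger, unconditional sense. Theorem~12 of
\citet{testa} claims that Assumptions~\ref{ass:id} and~\ref{ass:inf} imply
\begin{equation}\label{eq:claim}
  \sqrt n(\hat\beta-\beta)\dto\GP(0,\Sigma)\quad\text{in }C(\T).
\end{equation}
The finite-dimensional part of this claim, their Lemma~10, is correct. We
reprove it by the standard cross-fitting argument
\citep{chernozhukov,kennedy}.

\begin{lemma}[Finite-dimensional limits]\label{lem:fidi}
Under Assumptions~\ref{ass:id} and~\ref{ass:inf}, the finite-dimensional
distributions of both $Z_n$ and $\sqrt n(\hat\beta-\beta)$ converge to those of
a centered Gaussian process with covariance $\Sigma$.
\end{lemma}

For tightness, we ask that \textbf{d} and \textbf{e} hold in mean square.

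\begin{assumption}[Mean-square moduli]\label{ass:ms}
There are $M,\alpha>0$ such that, for all $j$, $a$ and $\delta>0$:
\begin{enumerate}
\item[\textbf{d$'$.}] $\E\big[w(\Y;\delta)^2\big]\le M^2\delta^{2\alpha}$;
\item[\textbf{e$'$.}]
 $\E\big[w(\hat\mu_j^{(a)}(X);\delta)^2\big]\le M^2\delta^{2\alpha}$.
\end{enumerate}
\end{assumption}

These second moments enter through the following inequality.

\begin{lemma}[Maximal inequality]\label{lem:max}
If $V_1,\dots,V_m$ are independent square-integrable random vectors in
$\mathbb R^N$, then
\[
  \E\max_{l\le N}\Big|\sum_{i=1}^m(V_{il}-\E V_{il})\Big|
  \le\log(2N)+\sum_{i=1}^m\E\max_{l\le N}V_{il}^2 .
\]
\end{lemma}

After rescaling, Lemma~\ref{lem:max} is a first-moment form of Nemirovski's
inequality for the maximum norm \citep{duembgen}. We derive it from an
exponential bound of the kind used for self-normalized sums by \citet{bercu}
and, with sharper constants, by \citet{delyon}; see also \citet{catoni}. We can
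now state the main result.

\begin{theorem}[Corrected Gaussian process limit]\label{th:gp}
Under Assumptions~\ref{ass:id}, \ref{ass:inf} and~\ref{ass:ms}, the process
$\GP(0,\Sigma)$ has a continuous version, and
\[
  \sqrt n(\hat\beta-\beta-R_n)\dto\GP(0,\Sigma)\quad\text{in }C(\T).
\]
Moreover, \eqref{eq:claim} holds if and only if
\begin{equation}\label{eq:unif}
  \sqrt n\,\|R_n\|=o_\Prob(1).\tag{\textbf{b$'$}}
\end{equation}
\end{theorem}

\begin{remark}
The usual route to such a limit has two uniform steps: a functional central
limit theorem for $\varphi$, and a proof that the empirical process of
$\hat\varphi_j-\varphi$ is uniformly negligible. We need only one, because we
bound the modulus of $Z_{n,j}$ directly and use $\varphi$ only to identify the
finite-dimensional limits. The dyadic sum in that bound is Kolmogorov's
classical device. With known nuisance functions the result reduces to a case of
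the theorem of \citet{jain}, and in general the bound could also be drawn from
the bracketing inequalities in \citet[Section~2.14]{vdvw}.
Lemma~\ref{lem:max} makes those results unnecessary here. In contrast with the
$H^1$ approach, Assumption~\ref{ass:ms} admits nowhere differentiable outcomes
such as Brownian paths.
\end{remark}

\begin{remark}
Condition~\eqref{eq:unif} retains double robustness. Conditioning on $X$ gives
the familiar product formula
\begin{equation}\label{eq:product}
  P\hat g_j-\beta
  =P\bigg[\big(\hat\pi_j^{(1)}-\pi^{(1)}\big)
   \sum_{a=0}^1\frac{\hat\mu_j^{(a)}-\mu^{(a)}}{\hat\pi_j^{(a)}}\bigg].
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:unif} therefore holds if, for all
$j$ and $a$,
\[
  \|\hat\pi_j^{(1)}-\pi^{(1)}\|_{P,2}\,
  \sup_t\|\hat\mu_j^{(a)}(\cdot\,;t)-\mu^{(a)}(\cdot\,;t)\|_{P,2}
  =o_\Prob(n^{-1/2}).
\]
\end{remark}

In some common situations, the amendments follow from the original hypotheses.

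\begin{corollary}[When the original hypotheses suffice]\label{cor:orig}
Let Assumptions~\ref{ass:id} and~\ref{ass:inf} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\E\|\Y\|^q$ and $\E\|\hat\mu_j^{(a)}(X)\|^q$ are bounded uniformly in
$n,j,a$ for some $q>2$, then Assumption~\ref{ass:ms} holds. In that case
\eqref{eq:claim} is equivalent to~\eqref{eq:unif}.
\item If Assumption~\ref{ass:ms} holds and
$\|\hat\pi_j^{(1)}-\pi^{(1)}\|_{P,2}=O_\Prob(n^{-1/2})$ for each $j$, then
\eqref{eq:unif} and \eqref{eq:claim} hold.
\end{enumerate}
\end{corollary}

\section{Counterexamples}
\label{sec:counter}

Each example below satisfies Assumptions~\ref{ass:id} and~\ref{ass:inf} and two
of the three conditions \textbf{b$'$}, \textbf{d$'$}, \textbf{e$'$}, yet
violates~\eqref{eq:claim}.

The examples share one design. Let $X\sim\mathrm{Unif}[0,1]$,
$A\sim\mathrm{Ber}(1/2)$ and $\Y$ be independent, with $\Y$ centered and
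$\E\|\Y\|^2<\infty$, and set $\Y^{(0)}=\Y^{(1)}=\Y$. Then
Assumption~\ref{ass:id} holds, $\beta=\mu^{(a)}=0$, and $\varphi=2(2A-1)\Y$.
The nuisance estimates are deterministic and common to all folds, so we drop
the index $j$. They satisfy three properties:
\begin{itemize}
\item $\hat\pi^{(1)}$ is a constant in $[1/4,1/2]$ that tends to $1/2$;
\item $\hat\mu^{(0)}=0$;
\item for each fixed $t$, $\hat\mu^{(1)}(\cdot\,;t)=0$ for all large $n$.
\end{itemize}
Thus \textbf{c} holds. For each fixed $t$, we have $R_n(t)=0$ eventually, by
\eqref{eq:product}, which gives \textbf{b}. Also $\hat g(\D;t)\to g(\D;t)$ in
$L^2$, and $c_j(t)\to0$ in $L^2$ whether $c_j$ is the plug-in estimate or an
average of $\hat g$ over one or more folds. This gives \textbf{a}. Only
\textbf{d} and \textbf{e} remain to be checked.

Below, $U,U_1,U_2,\dots$ are independent uniform signs, and
\[
  h_b(t)=\max\{0,\,1-|t-b|/b\},\qquad 0<b\le1.
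\]
This tent is $(1/b)$-Lipschitz, equals $1$ at $b$, and vanishes outside
$(0,2b)$. In particular, for each fixed $t$ it is zero once $b$ is small enough.

\begin{example}[A pointwise remainder bound is not enough]\label{ex:b}
Let $\Y(t)=U$ for all $t$, and put
\[
  b=n^{-1/8},\qquad \hat\pi^{(1)}=\frac1{2(1+b)},\qquad \hat\mu^{(1)}=-b\,h_b .
\]
The outcome and the fitted curves are bounded and $1$-Lipschitz, so \textbf{d},
\textbf{e}, \textbf{d$'$} and \textbf{e$'$} hold. Both nuisance estimates are
even uniformly consistent. However, \eqref{eq:product} gives $R_n=b^2h_b$.
Hence $\sqrt n\,\hat\beta(b)$ has mean $n^{1/4}$, and its variance is bounded
because $\hat g$ is uniformly bounded. It follows that
$\sqrt n\|\hat\beta-\beta\|\to\infty$ in probability. Any band around
$\hat\beta$ of maximal width $O_\Prob(n^{-1/2})$ has simultaneous coverage
tending to zero.
\end{example}

\begin{example}[A first moment for the outcome is not enough]\label{ex:d}
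Use the true nuisance functions, so that $R_n=0$ and \textbf{b$'$}, \textbf{e}
and \textbf{e$'$} hold. For $l\ge1$, let $e_l$ be the symmetric tent of height
one on $[2^{-l},2^{1-l}]$, with peak at $t_l$, and let
$v_l=(\log(l+2))^{-1/2}$. Take an integer $H\ge0$, independent of the signs,
with
\[
  \Prob[H=l]=4^{-l}(v_l-v_{l+1}),\qquad l\ge1,
\]
and with the remaining mass at zero. Then $\E[4^H\one\{H\ge l\}]=v_l$. Define
\[
  \Y=2^H\sum_{l=1}^H U_le_l .
\]
We have $\E\|\Y\|^2=v_1$. The Lipschitz constant of $\Y$ is
$2\cdot4^H\one\{H\ge1\}$, so \textbf{d} holds with $\tau=1$ and $L=2v_1$.

Since $\Sigma(t_k,t_l)=4v_l\one\{k=l\}$, a centered Gaussian process $G$ with
covariance $\Sigma$ has independent values $G(t_l)\sim\mathcal N(0,4v_l)$. For
fixed $z>0$, the probabilities
\[
  p_l=\Prob[|G(t_l)|>z]=\exp\big\{-O\big(\sqrt{\log(l+2)}\,\big)\big\}
\]
are not summable. By Lemma~\ref{lem:fidi},
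\[
  \limsup_{n\to\infty}\Prob\big[\sqrt n\|\hat\beta-\beta\|\le z\big]
  \le\inf_k\prod_{l=1}^k(1-p_l)=0 .
\]
So \eqref{eq:claim} fails. The same product shows that
$\sup_l|G(t_l)|=\infty$ almost surely: the proposed limit has no version with
bounded paths.
\end{example}

\begin{example}[A first moment for the regression is not enough]\label{ex:e}
Let $\Y(t)=U$ and $\hat\pi^{(1)}=1/2$, so that $R_n=0$ and \textbf{b$'$},
\textbf{d} and \textbf{d$'$} hold. Put
\[
  b=n^{-1/2},\qquad \hat\mu^{(1)}(x)=\sqrt n\,\one\{x\le1/n\}\,h_b .
\]
Then $\E\,w(\hat\mu^{(1)}(X);\delta)\le n^{-1/2}\delta/b=\delta$, which is
\textbf{e}, and $\E\|\hat\mu^{(1)}(X)\|^2=1$. But
\[
  Z_n(b)-Z_n(0)=\sum_{i=1}^n(1-2A_i)\one\{X_i\le1/n\}.
\]
This has absolute value one whenever exactly one $X_i$ is at most $1/n$, an
event of probability $(1-1/n)^{n-1}\ge e^{-1}$. Since $b\to0$, the sequence
$Z_n=\sqrt n(\hat\beta-\beta)$ is not tight in $C(\T)$.
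\end{example}

Examples~\ref{ex:d} and~\ref{ex:e} also show that $q>2$ cannot be replaced by
$q=2$ in Corollary~\ref{cor:orig}.

\section{Conclusion}
\label{sec:conclude}

The hypotheses of \citet{testa} give Gaussian limits for \DRFOS{} at finitely
many points, but not in the supremum norm. Once the moduli of continuity are
controlled in mean square, an elementary argument gives tightness of the
centered process, and the functional limit holds exactly when the remainder is
uniformly negligible. The estimator and its limiting covariance are unchanged.
We have not studied the estimation of that covariance, which is a separate step
in the construction of confidence bands.

\appendix

\section{Proofs of main results}
\label{app:proofs}

We use the following criterion \citep[Theorems~5.1, 5.2, 7.1
and~7.3]{billingsley}. Random elements $W_n$ of $C(\T)$ converge weakly if and
only if their finite-dimensional distributions converge weakly and
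\begin{equation}\label{eq:crit}
  \lim_{\delta\downarrow0}\limsup_{n\to\infty}
  \Prob[w(W_n;\delta)\ge\varepsilon]=0\qquad\text{for every }\varepsilon>0 .
\end{equation}
The limit is then a random element of $C(\T)$ with the limiting
finite-dimensional distributions.

\subsection{Lemma~\ref{lem:fidi}}

Fix $j$ and $t$. Given $\F_j$, the difference
$Z_{n,j}(t)-n^{-1/2}\sum_{i\in I_j}\varphi(\D_i;t)$ is a sum of $n/J$
independent centered terms. Its conditional variance is
\[
  J^{-1}\operatorname{Var}_P\big(\hat g_j(\cdot\,;t)-g(\cdot\,;t)\big)
  \le\|\hat\varphi_j(\cdot\,;t)-\varphi(\cdot\,;t)\|_{P,2}^2=o_\Prob(1),
\]
because $\hat g_j-g$ and $\hat\varphi_j-\varphi$ differ by a quantity that does
not depend on $\D$. By the conditional Chebyshev inequality and bounded
convergence, the difference is $o_\Prob(1)$. Summing over the folds gives
\[
  Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(\D_i;t)+o_\Prob(1).
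\]
The multivariate central limit theorem proves the claim for $Z_n$. The claim
for $\sqrt n(\hat\beta-\beta)$ follows from \eqref{eq:split} and
Assumption~\ref{ass:inf}\textbf{b}. \qed

\subsection{Lemma~\ref{lem:max}}

For every real $x$,
\begin{equation}\label{eq:calc}
  e^{x-x^2/2}\le1+x+x^2/2 .
\end{equation}
Indeed, $(1+x+x^2/2)e^{x^2/2-x}$ equals $1$ at zero, and its derivative
$\tfrac12x(2+x+x^2)e^{x^2/2-x}$ has the sign of $x$. Taking expectations in
\eqref{eq:calc} and using $1+u\le e^u$, we get
\begin{equation}\label{eq:mgf}
  \E\exp\Big\{V-\E V-\tfrac12\big(V^2+\E V^2\big)\Big\}\le1
\end{equation}
for every square-integrable real $V$. Set
\[
  S_l=\sum_i(V_{il}-\E V_{il}),\qquad
  Q=\frac12\sum_i\Big(\max_lV_{il}^2+\E\max_lV_{il}^2\Big).
\]
Apply \eqref{eq:mgf} to $\pm V_{il}$ and multiply over $i$. By independence,
$\E e^{\pm S_l-Q}\le1$. Jensen's inequality now gives
\[
  \E\max_l|S_l|-\E Q
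  \le\log\E\sum_{l=1}^N\big(e^{S_l-Q}+e^{-S_l-Q}\big)\le\log(2N),
\]
which is the assertion. \qed

\subsection{Theorem~\ref{th:gp}}

By Assumption~\ref{ass:inf}\textbf{c}, the curve $\hat g_j(\D)$ is a linear
combination of $\Y$, $\hat\mu_j^{(0)}(X)$ and $\hat\mu_j^{(1)}(X)$, with
coefficients that do not depend on $t$ and are at most $1/\xi$ in absolute
value. With $K=3M/\xi$, Assumption~\ref{ass:ms} thus gives
\begin{equation}\label{eq:score}
  \E\big[w(\hat g_j(\D);\delta)^2\big]\le K^2\delta^{2\alpha}.
\end{equation}
In particular $Pw(\hat g_j;1)<\infty$ almost surely. By dominated convergence
$P\hat g_j$ is continuous, so $Z_{n,j}$ and $R_n$ take values in $C(\T)$.

For $f\in C(\T)$, let
$\Delta_k(f)=\max_{1\le l\le2^k}|f(l2^{-k})-f((l-1)2^{-k})|$. Then
\begin{equation}\label{eq:dyadic}
  w(f;2^{-r})\le2\sum_{k\ge r}\Delta_k(f).
\end{equation}
To see this, write $[t]_k=2^{-k}\lfloor2^kt\rfloor$. The points $[t]_k$ and
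$[t]_{k-1}$ are equal or adjacent on the grid of mesh $2^{-k}$. By continuity,
$|f(t)-f([t]_r)|\le\sum_{k>r}\Delta_k(f)$. If $|s-t|\le2^{-r}$, then $[s]_r$
and $[t]_r$ are equal or adjacent on the grid of mesh $2^{-r}$, and
\eqref{eq:dyadic} follows.

Now apply Lemma~\ref{lem:max}, conditionally on $\F_j$, to
\[
  V_{il}=\frac{2^{k\alpha}}{K\sqrt n}
  \Big(\hat g_j\big(\D_i;l2^{-k}\big)-\hat g_j\big(\D_i;(l-1)2^{-k}\big)\Big),
  \qquad i\in I_j,\quad 1\le l\le2^k,
\]
and take expectations. By \eqref{eq:score}, $\sum_i\E\max_lV_{il}^2\le1$. Since
$\log(2^{k+1})\le k+1$, we obtain
\[
  \E\,\Delta_k(Z_{n,j})\le K(k+2)2^{-k\alpha}.
\]
Summing over $k$ and $j$ and using \eqref{eq:dyadic},
\begin{equation}\label{eq:tight}
  \sup_n\E\,w(Z_n;2^{-r})\le2JK\sum_{k\ge r}(k+2)2^{-k\alpha}
  \longrightarrow0\qquad(r\to\infty).
\end{equation}
The sum over $j$ uses only the triangle inequality, so the dependence between
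folds is immaterial. By Markov's inequality, $Z_n$ satisfies \eqref{eq:crit}.
Together with Lemma~\ref{lem:fidi}, this shows that $\GP(0,\Sigma)$ has a
continuous version and that $Z_n\dto\GP(0,\Sigma)$ in $C(\T)$. By
\eqref{eq:split}, this is the first assertion.

If \eqref{eq:unif} holds, Slutsky's lemma gives \eqref{eq:claim}. Conversely,
suppose that \eqref{eq:claim} holds. Then $\sqrt nR_n$ is the difference of two
sequences that satisfy \eqref{eq:crit}, so it satisfies \eqref{eq:crit} too.
Its finite-dimensional limits are zero by
Assumption~\ref{ass:inf}\textbf{b}. Hence $\sqrt nR_n\dto0$ in $C(\T)$, which
is \eqref{eq:unif}. \qed

\subsection{Corollary~\ref{cor:orig}}

(i) Let $f$ be $\Y$ or $\hat\mu_j^{(a)}(X)$, and put $\theta=(q-2)/(q-1)$, so
that $2=\theta+q(1-\theta)$. H\"older's inequality and the bound
$w(f;\delta)\le2\|f\|$ give
\[
  \E\big[w(f;\delta)^2\big]
  \le\big(\E\,w(f;\delta)\big)^\theta\big(\E[w(f;\delta)^q]\big)^{1-\theta}
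  \le(L\delta^\tau)^\theta\big(2^q\,\E\|f\|^q\big)^{1-\theta}.
\]
Thus Assumption~\ref{ass:ms} holds with $\alpha=\tau\theta/2$, and
Theorem~\ref{th:gp} applies.

(ii) Write $\rho_j=\|\hat\pi_j^{(1)}-\pi^{(1)}\|_{P,2}$. Since
$\hat\pi_j^{(a)}\ge\xi$ and $\rho_j=o_\Prob(1)$, we have $\pi^{(a)}(X)\ge\xi$
almost surely. For $|s-t|\le\delta$, the conditional Jensen inequality then
gives
\[
  \xi\,\|\mu^{(a)}(\cdot\,;s)-\mu^{(a)}(\cdot\,;t)\|_{P,2}^2
  \le\E\big[\one\{A=a\}(\Y(s)-\Y(t))^2\big]\le M^2\delta^{2\alpha}.
\]
Applying the Cauchy--Schwarz inequality to the increments of
\eqref{eq:product}, we find
\[
  w\big(\sqrt n(P\hat g_j-\beta);\delta\big)
  \le\frac{\sqrt n\,\rho_j}{\xi}\sum_{a=0}^1
  \Big(\|w(\hat\mu_j^{(a)};\delta)\|_{P,2}+\xi^{-1/2}M\delta^\alpha\Big).
\]
The first factor is $O_\Prob(1)$ and does not depend on $\delta$. The sum has
expectation at most $2(1+\xi^{-1/2})M\delta^\alpha$. Hence $\sqrt nR_n$
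satisfies \eqref{eq:crit}, and Assumption~\ref{ass:inf}\textbf{b} gives
\eqref{eq:unif} as above. Theorem~\ref{th:gp} yields \eqref{eq:claim}. \qed

\section{Functional IPW}
\label{app:ipw}

With a known propensity score, the inverse probability weighting estimator
$\hat\beta_{\texttt{IPW}}$ is the sample mean of
\[
  \zeta=\Big(\frac{A}{\pi^{(1)}(X)}-\frac{1-A}{\pi^{(0)}(X)}\Big)\Y .
\]
Appendix~B of \citet{testa} claims a Gaussian limit for it in $C(\T)$ under
Assumption~\ref{ass:id}, finite pointwise variances, $\pi^{(a)}\ge\xi$, and
condition \textbf{d}. Example~\ref{ex:d} refutes this claim as well, since
there $\hat\beta=\hat\beta_{\texttt{IPW}}$.

Replacing \textbf{d} by \textbf{d$'$} repairs it. Take $\hat\mu_j^{(a)}=0$ and
$\hat\pi_j^{(a)}=\pi^{(a)}$. Then $\hat g_j=\zeta$, and $R_n=0$ by
\eqref{eq:product}. The bound \eqref{eq:tight} still holds, because its proof
used only \textbf{c}, \textbf{d$'$} and \textbf{e$'$}. The finite-dimensional
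distributions converge by the multivariate central limit theorem. Therefore
$\sqrt n(\hat\beta_{\texttt{IPW}}-\beta)$ converges weakly in $C(\T)$ to the
centered Gaussian process with covariance
$\operatorname{Cov}(\zeta(s),\zeta(t))$.

\end{document}
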